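# MINIMAX REGRET OF STREAMING LOW-RANK REGRESSION WITH AN UNKNOWN SUBSPACE, AT EVERY NOISE LEVEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A regression vector in $\mathbb R^d$ changes at most $K$ times in $T$ rounds and stays in an unknown subspace of dimension $r$. The covariates are Gaussian with unknown covariance, the signal variance is at most $A^2$, and the noise variance is $\sigma^2$. We prove that, for all values of these six parameters, the minimax dynamic regret is within a universal constant factor of

$$A^2\min\{T,D\}+\sigma^2D\log\Big(1+\frac{TA^2}{\sigma^2D}\Big),\qquad D=\min\{r,K+1\}\max\{d,K+1\}.$$

One learner attains this without knowing $K$, $r$, the subspace or the covariance. There is no condition on the spacing or size of the changes, on excitation of the subspace, or on the condition number. Earlier bounds for this model required well-spaced changes and left gaps that grow with the condition number, the signal-to-noise ratio and, for an unknown subspace, $\log(dT)$. When the subspace is known, we attain the optimal rate in polynomial time. When it is unknown and the design is isotropic, we give a polynomial-time learner with regret $\tilde O(K\sqrt d+r^2(K+d))$. Under the bipartite planted clique conjecture, the term $K\sqrt d$ cannot be improved by a polynomial factor on long streams.

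## 1 INTRODUCTION

The rate ladder paper (Anonymous, 2027) studies a regression vector that jumps within a fixed low-dimensional subspace. Its top rung assumes that the subspace is known and that every segment is long enough for the smallest jump to be detected. A detect-and-restart rule then has regret

$$O\big((K+1)\,[\,\kappa^3\sigma^2r\log T+A^2(r+\log T)\,]\big),\tag{1}$$

where $\kappa$ is the condition number of the design (its Theorem 5). For $K\asymp\sqrt T$, this matches a lower bound up to a factor $O(\kappa^3+A^2/\sigma^2)$. For an unknown subspace, that paper also assumes isotropy and excitation, and pays a further $rd\log^2(dT)$. We remove these structural assumptions and close the gaps between the bounds.

**Contributions.**

1. **The minimax regret for all parameters.** Theorem 1 gives the formula in the abstract. The upper bound, Theorem 6, is an oracle inequality, so it also covers paths that are only approximately low-rank or piecewise constant.
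2. **An optimal polynomial-time learner for a known subspace.** Theorem 7 replaces (1) by $O(r(K+1)[A^2+\sigma^2\log(1+\frac{T}{r(K+1)})])$ on arbitrary change paths.
3. **A separate rung for polynomial time.** Theorems 11 and 12 identify, under a planted clique conjecture, the best polynomial-time exponent for fixed rank and $T\ge K^2d$. At $K=d=T^{1/3}$ the minimax regret is $\Theta(T^{1/3}\log T)$, while the polynomial-time exponent is $1/2$.

**Main technical ideas.** The main difficulty is to keep the logarithm off the signal term $A^2$. First, we run a mixture over paths at the temperature of the noise. This controls squared error only after truncation. We show that the spread of the mixture determines an observable radius $s_t$ at which both the truncated error and the noise beyond $s_t$ are affordable. Second, errors larger than $s_t$ are corrected by weighted majority votes, one for each geometric scale. A vote updates only when it disputes the prediction or the residual reaches its scale. Its switching cost therefore depends on its number of updates rather than on $T$, and can be absorbed into the regret itself. Finally, for hardness, we hide a planted biclique in a few short segments that share one unknown direction.

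**Notation.** $C$ and $c$ are positive universal constants whose values may change between lines. $\mathbb E_t$ and $\Pr_t$ condition on the rounds before $t$. We write $\|u\|_\Sigma^2=u^\top\Sigma u$, $\mathbb B=\{u:\|u\|\le A\}$ and $M=TA^2/\sigma^2$. Matrix norms are operator norms.

## 2 RELATED WORK

**Tracking under change points.** The closest work is Anonymous (2027), whose model and van Trees argument we use. For a directly observed scalar mean, Gafni et al. (2026) dispense with spacing. They prove an upper bound $O(\sigma^2(K+1)\log T+A^2K)$ and a lower bound $\Omega(\sigma^2(K+1)\log\frac T{K+1})$. As Anonymous (2027) observes, a coordinatewise reduction turns this into $O(r(K+1)(A^2+\sigma^2)\log T)$ for isotropic regression in a known subspace. In the adversarial analyses of Hazan & Seshadhri (2009) and Zhang et al. (2025), the logarithms multiply the squared response range.

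**Mixtures and mistake bounds.** Our mixture combines priors over switching paths (Willems, 1996; Herbster & Warmuth, 1998) with tempered posteriors (Walker & Hjort, 2001; Zhang, 2006). The votes build on mistake-driven weighted majority (Littlestone & Warmuth, 1994) and on the majority radius used by Hsu & Sabato (2016). Summing potentials over scales gives horizon-free bounds without noise (Liu et al., 2021; Doron-Arad et al., 2026). Gradient steps on an insensitive loss appear in Crammer et al. (2006). What we add is the radius that lets these methods be combined with a noisy mixture at only a constant-factor loss.

**Shared subspaces and computation.** Subspace estimation with known task boundaries is studied by Tripuraneni et al. (2021) and Cai et al. (2026). Our spectral learner grows its representation one direction at a time, as in lifelong learning (Cao et al., 2022). It screens columns before a singular value decomposition, as in sparse low-rank denoising (Yang et al., 2016). Our reduction uses the Gaussianization technique of Ma & Wu (2015) and Brennan et al. (2018). Assos et al. (2026) prove a computational gap for tracking a few recurring comparators under adversarial exp-concave losses. Ours holds in well-specified Gaussian regression.

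## 3 PROBLEM SETTING AND RATE LADDER PREVIEW

**Model.** In round $t$ the learner chooses $\hat\theta_t\in\mathbb R^d$ and then sees

$$x_t\sim\mathcal N(0,\Sigma),\qquad y_t=x_t^\top\theta_t^*+\varepsilon_t,\qquad \varepsilon_t\sim\mathcal N(0,\sigma^2).$$

All covariates and noises are independent, $\Sigma\succ0$, and the path is deterministic with $\|\theta_t^*\|_\Sigma\le A$. The learner knows $d$, $T$ and $\sigma,A>0$.

For $0\le K<T$ and $1\le r\le d$, let $\mathcal C(K,r)$ consist of the paths of this kind that change at most $K$ times and span at most $r$ dimensions. A known subspace with orthonormal basis $U$ is the case $d=r$, after replacing $x_t$ by $U^\top x_t$.

**Regret and rate.** Define

$$\mathrm{Reg}_T=\tfrac12\,\mathbb E\sum_{t=1}^T\|\hat\theta_t-\theta_t^*\|_\Sigma^2,$$

$$D(K,r)=\min\{r,K+1\}\max\{d,K+1\},\qquad \Phi(D)=A^2\min\{T,D\}+\sigma^2D\log(1+M/D).$$

In particular $D(K,d)=d(K+1)$, and $D(K,r)\asymp r(K+d)$ when $r\le K+1$.

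**Theorem 1 (Minimax regret).** *For all $T,K,d,r,\sigma,A$ and every $\Sigma\succ0$,*

$$\tfrac1{48}\,\Phi(D(K,r))\ \le\ \inf_{\text{learners}}\ \sup_{\theta^*\in\mathcal C(K,r)}\mathrm{Reg}_T\ \le\ C\,\Phi(D(K,r)).$$

*The upper bound is attained by one learner that does not depend on $K$, $r$ or $\Sigma$.*

Theorem 1 follows from Theorems 6 and 9. The table summarizes the resulting ladder.

| Subspace | Learners | Regret | Theorems |
|---|---|---|---|
| Known | All, or polynomial time | $\Theta(\Phi(r(K+1)))$ | 7, 9 |
| Unknown | All | $\Theta(\Phi(D(K,r)))$ | 6, 9 |
| Unknown | Polynomial time† | $(K\sqrt d+d)\,T^{\pm o(1)}$ | 9, 11, 12 |

†For fixed $r$, $\Sigma=I$, $\sigma=A=1$, and $K,d$ powers of $T$ with $K^2d\le T$. The lower bound is conditional on Assumption 1.

## 4 ADAPTIVE UNKNOWN-SUBSPACE ESTIMATION

We first define the learners for the *normalized problem*, in which $I\preceq\Sigma\preceq36I$ and paths take values in $\mathbb B$. Definition 5 reduces the general problem to this one.

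### 4.1 Algorithm: A Mixture with a Correction Stage

For $0\le k<T$, $1\le p\le d$ and $\delta\in(0,1]$, fix a net $\mathcal G(k,p,\delta)\subset\mathbb B^{k+1}$. It approximates every tuple in $\mathbb B^{k+1}$ of rank at most $p$ to within $\delta A$ in each entry, and satisfies

$$\log|\mathcal G(k,p,\delta)|\le2D(k,p)\log(5/\delta).\tag{2}$$

To construct it, let $p'=\min\{p,k+1\}$ and write the entries as $Ua_i$ with $U\in\mathbb R^{d\times p'}$, $\|U\|\le1$ and $\|a_i\|\le A$. Cover the range of $U$ at radius $\delta/2$ and that of each $a_i$ at radius $\delta A/2$. The volume bound gives at most $(1+4/\delta)^{p'(d+k+1)}$ tuples.

**Definition 2 (Mixture stage).** Let $b=\lceil\sigma^2/A^2\rceil$ and $n=\lfloor(T-1)/b\rfloor$. A prior $\Pi$ on paths $v=(v_1,\dots,v_T)$ draws $k\in\{0,\dots,n\}$ with probability proportional to $2^{-k}$. It then draws a uniform $k$-subset of $\{1+b,\dots,1+nb\}$ as change times. The $k+1$ segment values are drawn in one of two ways.

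- *Low-rank prior.* Draw $p\in\{1,\dots,d\}$ with probability proportional to $2^{-p}$, then a uniform element of $\mathcal G(k,p,\delta)$ with $\delta^2=\min\{1,D(k,p)/M\}$.
- *Gaussian prior.* Draw the values independently from $\mathcal N(0,A^2I/d)$.

Reweight $\Pi$ by $\exp(-\sum_{i<t}(y_i-x_i^\top v_i)^2/(4\sigma^2))$, and let $\pi_t$ be the resulting law of $v_t$. It is a finite mixture of point masses or of Gaussians. Put

$$\rho(u,v)=1-e^{-\|u-v\|^2/\sigma^2},\qquad Q_t(u)=\int\rho(u,v)\,\pi_t(dv).$$

The stage outputs a center $m_t$, which minimizes $Q_t$ among the component means, and a radius

$$s_t=2\sigma\sqrt{\log(e/q_t)}\in[2\sigma,\infty],\qquad q_t=Q_t(m_t).$$

**Definition 3 (Voting stage).** Fix a small universal $\alpha\in(0,\frac12]$. Level $j\ge0$ has scale $a_j=2^{-j}A$ and is *awake* in round $t$ if $a_j\ge48s_t$. Only finitely many levels are ever awake.

1. *State.* Level $j$ holds a distribution over pairs consisting of a tuple and a pointer $i\ge0$. A pair proposes entry $i$ of its tuple, counting from zero, or the last entry if $i$ is too large. To *advance* is to increase the pointer by $g\ge0$ with probability $(1-\alpha)\alpha^g$. The initial distribution draws $(k,p)$ with probability proportional to $2^{-k-p}$, draws a uniform tuple in $\mathcal G(k,p,\alpha2^{-j})$, and advances from pointer $0$. Let $w_{j,t}$ be the law of the proposal in round $t$.
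2. *Prediction.* Let $R_{j,t}(u)$ be the smallest radius of a closed ball around $u$ with $w_{j,t}$-mass greater than $\frac12$. Predict a minimizer $\hat\theta_t$ over $\mathbb B$ of the lower semicontinuous function
$$F_t(u)=\min\{\|u-m_t\|^2,s_t^2\}+\sum_{j\text{ awake}}a_j^2\,\mathbf 1\{R_{j,t}(u)>a_j\}.$$
3. *Update.* An awake level is *forced* if $R_{j,t}(\hat\theta_t)>a_j/2$. An awake level updates if it is forced or if $|y_t-x_t^\top\hat\theta_t|>a_j/16$. It then halves the weight of every pair whose proposal $v$ has $|y_t-x_t^\top v|>a_j/16$, renormalizes, and advances. All other levels are unchanged.

**Definition 4 (Gradient stage).** This is an alternative to the voting stage. Let $f_t(u)=\frac12(|y_t-x_t^\top u|-s_t)_+^2$, $\eta=1/(288d)$ and $\bar\theta_1=0$, and set

$$\bar\theta_{t+1}=\mathrm{proj}_{\mathbb B}\big(\bar\theta_t-\eta\,\mathbf 1\{\|x_t\|^2\le144d\}\,\nabla f_t(\bar\theta_t)\big).$$

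To form $\hat\theta_t$, project $m_t$ onto the ball of radius $4s_t$ around $\bar\theta_t$, and then onto $\mathbb B$.

**Definition 5 (Whitening).** Let $n_i=100d\,2^i$ and $\hat\Sigma_i=n_i^{-1}\sum_{t\le n_i}x_tx_t^\top$. Predict zero through round $n_0$. After round $n_i$, continue the current run if its matrix $S$ satisfies $S/3\preceq\hat\Sigma_i\preceq3S$. Otherwise, or if $i=0$, set $S=\hat\Sigma_i$ and start a new run of the normalized learner with horizon $T$. A run receives covariates $\sqrt6S^{-1/2}x_t$, and its prediction $u$ is output as $\sqrt6S^{-1/2}u$.

### 4.2 Sufficiency without Spacing or Excitation

**Theorem 6 (Unknown subspace).** *Use the low-rank prior, the voting stage and whitening. For every $\Sigma\succ0$, every path with $\|\theta_t^*\|_\Sigma\le A$, all $K,r$ and every $\theta'\in\mathcal C(K,r)$,*

$$\mathrm{Reg}_T\le C\Big(\Phi(D(K,r))+\sum_{t=1}^T\|\theta_t^*-\theta_t'\|_\Sigma^2\Big).\tag{3}$$

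**Theorem 7 (Known subspace, polynomial time).** *Use the Gaussian prior, the gradient stage and whitening. This learner runs in time polynomial in $T$ and $d$, and satisfies (3) with $r=d$.*

Both theorems remain true when the noise variances are deterministic numbers $\sigma_t^2\le\sigma^2$. Running times count real arithmetic, elementary functions and Gaussian sampling at unit cost. Section A contains the proofs.

### 4.3 Lower-Bound Comparison

Anonymous (2027) assumes $\|\theta_t^*\|\le A_{\max}$ and $\mu I\preceq\Sigma\preceq LI$. Our learners cover that setting when given $A=\sqrt LA_{\max}$.

**Corollary 8 (Universal ratio on the top rung).** *In that setting, with a known subspace and any path with at most $K$ changes, the learner of Theorem 7 has*

$$\mathrm{Reg}_T\le C\,\Phi(r(K+1))\le C\,r(K+1)\Big[LA_{\max}^2+\sigma^2\log\Big(1+\frac T{r(K+1)}\Big)\Big].$$

*Its worst-case regret over these paths and covariances is within a universal constant of the minimax value.*

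*Proof.* Use $\log(1+M/D)\le\log(1+T/D)+A^2/\sigma^2$. For the last claim, apply Theorem 9 with $\Sigma=LI$. ∎

For fixed $r,\sigma,A$ and $K\asymp\sqrt T$, Theorem 1 also shows when knowledge of the subspace matters. Without it, the minimax regret remains $\Theta(\sqrt T\log T)$ if and only if $d=O(\sqrt T)$.

## 5 MINIMAX LOWER BOUND

**Theorem 9.** *For every $\Sigma\succ0$, every learner has $\sup_{\mathcal C(K,r)}\mathrm{Reg}_T\ge\Phi(D(K,r))/48$. This holds even if $\Sigma$ and the change times are revealed.*

**Proof idea.** The class contains $N$ independent stationary problems of dimension $p$, with $Np=D$. The van Trees inequality gives the noise term. The signal term arises because $n<p$ observations reveal nothing about $p-n$ directions. Section B gives the details.

## 6 EXTENSION TO POLYNOMIAL-TIME LEARNERS

The learner of Theorem 6 enumerates exponentially large nets. We now ask what is possible efficiently when $\Sigma=I$. Put $\bar\sigma^2=A^2+\sigma^2$ and $\ell=\log(eT)$. For sufficiently large universal constants $C_0$ and $C_1\ge100C_0$, let

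$$\omega(n)=\sqrt{C_0(d+n\ell)},\qquad h=C_1(\sqrt{d\ell}+r\ell).$$

**Definition 10 (Spectral learner).** This learner knows $r$ and works in phases. It holds a subspace $V$, initially $\{0\}$, and $P$ denotes the projector onto $V^\perp$. In each phase it predicts with a fresh normalized learner of Theorem 7, run on the coordinates in $V$ with noise level $\bar\sigma$.

A *block* is a dyadic interval of rounds, counted from the start of the phase. For each completed block $I$, compute

$$Z_I=P\sum_{t\in I}y_tx_t\Big/\Big(\sum_{t\in I}y_t^2\Big)^{1/2},$$

and *flag* $I$ if $\|Z_I\|^2\ge\operatorname{tr}P+h$. For each block length, collect the $n$ flagged vectors as the columns of a matrix $\mathbf Z$. As soon as some $\|\mathbf Z\|\ge4\omega(n)$, add a top left singular vector of that matrix to $V$ and start a new phase.

**Theorem 11 (Polynomial-time upper bound).** *If $\Sigma=I$ and $\theta^*\in\mathcal C(K,r)$, the spectral learner runs in polynomial time and has*

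$$\mathrm{Reg}_T\le C\bar\sigma^2\ell^3\big(K\sqrt d+r^2(K+d)\big).$$

For the converse we use a weak form of the bipartite planted clique conjecture (Brennan & Bresler, 2020, Conjecture 2.3).

**Assumption 1.** Let $d,N\to\infty$ be polynomially related, and let $k_1\le d^{1/2-\delta}$ and $k_2\le N^{1/2-\delta}$ for a fixed $\delta>0$. Consider a $d\times N$ matrix of independent fair bits, and the same matrix with a uniformly random $k_1\times k_2$ submatrix set to one. No randomized polynomial-time test distinguishes them with both error probabilities tending to zero.

**Theorem 12 (Polynomial-time lower bound).** *Let $\Sigma=I$, $\sigma=A=1$, $K=\lfloor T^\gamma\rfloor$ and $d=\lfloor T^\beta\rfloor$, where $\beta,\gamma>0$ and $2\gamma+\beta\le1$. Under Assumption 1, for every $\epsilon>0$, no polynomial-time learner has*

$$\sup_{\mathcal C(K,1)}\mathrm{Reg}_T=O(T^{-\epsilon}K\sqrt d).$$

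In this range and for fixed $r$, the minimax exponent is $\max\{\beta,\gamma\}$ and the polynomial-time exponent is $\max\{\beta,\gamma+\beta/2\}$. They differ exactly when $\gamma>\beta/2$. Sections C and D give the proofs.

**Conclusion and scope.** The function $\Phi(D)$ describes the minimax regret at every horizon, number of changes, dimension, rank and noise level. Under Assumption 1, polynomial-time learners cannot attain it in general. The results concern Gaussian data and deterministic paths, with $T$, $A$ and $\sigma$ known. The constants are not optimized, and we report no experiments. The best polynomial-time rate for an unknown subspace remains open when $T<K^2d$.

## A PROOF OF THEOREMS 6 AND 7: SUFFICIENCY

**Roadmap.** Lemma 13 bounds the truncated error of the mixture together with the noise beyond its radius. Lemmas 14 and 15 remove the truncation at a cost of order $DA^2$. We then undo the normalization.

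We use the following standard facts here and in later sections.

- **(G1)** A centered Gaussian with standard deviation at least $z>0$ lies in $[-z/4,z/4]$ with probability at most $\frac14$.
- **(G2)** Outside probability $2e^{-z^2/2}$, an $n\times d$ standard Gaussian matrix has norm at most $\sqrt n+\sqrt d+z$ and, if $n\ge d$, least singular value at least $\sqrt n-\sqrt d-z$ (Vershynin, 2018).
- **(G3)** If $\xi\in\mathbb R^n$ is centered Gaussian with covariance $\preceq I$, then $|\|\xi\|^2-\mathbb E\|\xi\|^2|\le2\sqrt{nz}+2z$ outside probability $2e^{-z}$ (Laurent & Massart, 2000).
- **(G4)** A standard $d\times d$ Wishart matrix $W$ with $n>d+3$ degrees of freedom has $\mathbb E\operatorname{tr}W^{-2}=\frac{d(n-1)}{(n-d)(n-d-1)(n-d-3)}$ (von Rosen, 1988).

The three lemmas concern the normalized problem with noise variances at most $\sigma^2$. Fix a comparator $\theta'$ in $\mathbb B$ with at most $K$ changes and rank at most $r$. Take $r=d$ for the Gaussian prior and the gradient stage. Write

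$$D=D(K,r),\qquad \mathcal E=\sum_t\|\theta_t^*-\theta_t'\|^2,\qquad e_t=\|\hat\theta_t-\theta_t^*\|,$$

$$\chi_t=\min\{\|m_t-\theta_t^*\|^2,s_t^2\}+\mathbb E_t\big[\varepsilon_t^2\mathbf 1\{|\varepsilon_t|>s_t\}\big].$$

Note that $D\ge\max\{d,K+1\}$.

**Lemma 13 (The radius is affordable).** *If $D\le M$, then for either prior*

$$\mathbb E\sum_t\chi_t\le C\big(\sigma^2D\log(eM/D)+\mathcal E\big).$$

*Proof.* **Step 1: a cumulative bound.** Define

$$\Lambda_t(v)=\frac{(y_t-x_t^\top v)^2-\varepsilon_t^2}{4\sigma^2},\qquad \phi_t=\mathbb E_t\Big[-\log\int e^{-(x_t^\top(v-\theta_t^*))^2/(8\sigma^2)}\pi_t(dv)\Big].$$

Averaging $e^{-\Lambda_t(v)}$ over $\varepsilon_t$ gives at most $e^{-(x_t^\top(v-\theta_t^*))^2/(8\sigma^2)}$. Jensen's inequality therefore gives $\phi_t\le\mathbb E_t[-\log\int e^{-\Lambda_t}d\pi_t]$.

These logarithms telescope. For any fixed law $\nu$ on paths, the variational formula for relative entropy gives

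$$\sum_t-\log\int e^{-\Lambda_t}d\pi_t=-\log\int e^{-\sum_t\Lambda_t(v_t)}d\Pi\le\mathrm{KL}(\nu\|\Pi)+\int\sum_t\Lambda_t(v_t)\,d\nu.$$

Taking expectations and using $\Sigma\preceq36I$,

$$\sigma^2\,\mathbb E\sum_t\phi_t\le\sigma^2\mathrm{KL}(\nu\|\Pi)+9\int\sum_t\|v_t-\theta_t^*\|^2d\nu.\tag{4}$$

The next two steps show that $\chi_t\le C\sigma^2\phi_t$.

**Step 2: small errors and the noise tail.** Since $-\log a\ge1-a$ and $\Sigma\succeq I$,

$$\phi_t\ge\int\Big[1-\Big(1+\frac{\|v-\theta_t^*\|^2}{4\sigma^2}\Big)^{-1/2}\Big]\pi_t(dv)\ge c\,Q_t(\theta_t^*).$$

The function $a\mapsto1-e^{-a}$ is increasing and subadditive, so $\rho(u,u')\le2\rho(u,v)+2\rho(v,u')$. For a component $V\sim\mathcal N(\mu,\Omega)$ of $\pi_t$, possibly with $\Omega=0$,

$$\mathbb E\rho(u,V)=1-\det(I+2\Omega/\sigma^2)^{-1/2}e^{-(u-\mu)^\top(\sigma^2I+2\Omega)^{-1}(u-\mu)}.\tag{5}$$

This is smallest at $u=\mu$, so $\rho(\mu,u)\le4\mathbb E\rho(u,V)$ for every $u$. Averaging $Q_t(\mu)\le2\rho(\mu,u)+2Q_t(u)$ over the components gives $q_t\le10Q_t(u)$. It follows that $\rho(m_t,\theta_t^*)\le22Q_t(\theta_t^*)$. With $z=\|m_t-\theta_t^*\|^2/\sigma^2$, we obtain

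$$q_t+\min\{z,1\}\le C\phi_t.\tag{6}$$

By the definition of $s_t$, the noise tail satisfies

$$\mathbb E_t[\varepsilon_t^2\mathbf 1\{|\varepsilon_t|>s_t\}]\le e^{-s_t^2/(4\sigma^2)}\,\mathbb E\big[\varepsilon_t^2e^{\varepsilon_t^2/(4\sigma^2)}\big]\le C\sigma^2q_t\le C\sigma^2\phi_t.$$

**Step 3: errors up to the radius.** Let $B$ be the ball of radius $\sigma/6$ around $m_t$. Markov's inequality gives $\pi_t(B^c)\le Cq_t$. Put

$$g=x_t^\top(m_t-\theta_t^*),\qquad Y=\int_Be^{(x_t^\top(v-m_t))^2/(8\sigma^2)}\pi_t(dv).$$

For $v\in B$ the variance of $x_t^\top(v-m_t)$ is at most $\sigma^2$, so $\mathbb E_tY\le2$. By Markov's inequality and (G1), with conditional probability at least $\frac12$ both $Y\le8$ and $g^2\ge z\sigma^2/16$.

We also have $(x_t^\top(v-\theta_t^*))^2\ge g^2/2-(x_t^\top(v-m_t))^2$. On the event above, the integral in the definition of $\phi_t$ is therefore at most $Cq_t+8e^{-z/256}$. That integral is always at most one. Hence

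$$\phi_t\ge c\min\{z,\log(e/q_t)\}-C.$$

If $z>1$, then (6) gives $\phi_t\ge c$, which absorbs the additive constant. If $z\le1$, then (6) gives $z\le C\phi_t$. In both cases $\min\{z,\log(e/q_t)\}\le C\phi_t$. Thus $\chi_t\le C\sigma^2\phi_t$.

**Step 4: choice of $\nu$.** Let $\theta_t''$ be the value of $\theta'$ at the last grid point $1+ib\le t$. This path has $k\le K$ changes, all on the grid, and rank at most $r$. It differs from $\theta'$ in at most $K(b-1)$ rounds, so

$$\sum_t\|\theta_t''-\theta_t'\|^2\le4A^2K(b-1)\le4K\sigma^2.$$

We have $n\le M$, and $a\mapsto a\log(eM/a)$ increases on $(0,M]$. The negative log prior probability of the change set of $\theta''$ is therefore at most

$$(k+1)\log2+\log\tbinom nk\le CD\log(eM/D).$$

For the low-rank prior, let $\nu$ be the point mass at the net approximation of $\theta''$. By (2) and the same monotonicity, the choices of rank and tuple add at most $CD\log(eM/D)$ to the relative entropy. The total squared distance to $\theta''$ is at most $T\delta^2A^2\le D\sigma^2$.

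For the Gaussian prior, let $\nu$ keep the change set and perturb each value of $\theta''$ independently by $\mathcal N(0,\delta^2A^2I/d)$, with $\delta^2=D/M$. Each segment adds at most $\frac d2\log(e/\delta^2)$ to the relative entropy. The expected total squared distance to $\theta''$ is $D\sigma^2$.

Substituting either choice into (4) proves the lemma. ∎

**Lemma 14 (Correction by voting).** *For a sufficiently small universal $\alpha$, the voting stage satisfies*

$$\mathbb E\sum_te_t^2\le C\Big(DA^2+\mathcal E+\mathbb E\sum_t\chi_t\Big).$$

*Proof.* Until the last line, constants do not depend on $\alpha$. The majority radius has three properties:

- $R_{j,t}$ is 1-Lipschitz.
- At least half of the mass lies at distance at least $R_{j,t}(u)$ from $u$.
- $R_{j,t}(u)+R_{j,t}(u')\ge\|u-u'\|$, because two balls of mass greater than $\frac12$ intersect.

**Step 1: the objective controls the error.** Take $u\ne u'$ in $\mathbb B$ and let $z=\|u-u'\|\le2A$. Choose $j$ with $2a_j<z\le4a_j$.

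If $j$ is awake, one of the two majority radii exceeds $a_j$, so $F_t(u)+F_t(u')\ge z^2/16$. Otherwise $s_t>z/192$. One of the two points is at distance at least $z/2$ from $m_t$, so in this case $F_t(u)+F_t(u')\ge(z/192)^2$. Since $\hat\theta_t$ minimizes $F_t$,

$$e_t^2\le CF_t(\theta_t^*).\tag{7}$$

**Step 2: large errors remove weight.** Let $\tau_{j,t}$ indicate that level $j$ updates in round $t$. Define

$$\lambda_{j,t}(v)=\mathbf 1\{|y_t-x_t^\top v|>a_j/16\},\qquad \bar\lambda_{j,t}=\int\lambda_{j,t}\,dw_{j,t},\qquad G_t=\sum_ja_j^2\,\mathbb E_t[\tau_{j,t}\bar\lambda_{j,t}].$$

Call an awake level *productive* if $R_{j,t}(\theta_t^*)\ge a_j/4$ and, in addition, it is forced or $e_t\ge a_j/4$.

For a productive level, (G1) gives $\Pr_t(\tau_{j,t}=0)\le\frac14$. It also gives $\Pr_t(\lambda_{j,t}(v)=0)\le\frac14$ for every $v$ at distance at least $a_j/4$ from $\theta_t^*$. Such $v$ carry at least half of the mass. A productive level therefore contributes at least $a_j^2/4$ to $G_t$.

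Every awake level with $R_{j,t}(\theta_t^*)>a_j$ is productive: if $e_t<a_j/4$, the Lipschitz property shows that it is forced. Thus $F_t(\theta_t^*)\le\chi_t+4G_t$.

By the same property, every forced level with $a_j>4e_t$ is productive. The remaining forced levels have $\sum a_j^2\le Ce_t^2$. Together with (7), this gives

$$e_t^2+\sum_{j\text{ forced}}a_j^2\le C(\chi_t+G_t).\tag{8}$$

**Step 3: a potential for each level.** Let $\theta'$ have $k\le K$ changes. Approximate its tuple of values in $\mathcal G(k,r,\alpha2^{-j})$. This gives a deterministic path $\theta^j$ with $\|\theta_t^j-\theta_t'\|\le\alpha a_j$.

Fix the data, and let $N_j=\sum_t\tau_{j,t}$. The product of the normalizing constants at level $j$ is $\prod_t(1-\frac12\tau_{j,t}\bar\lambda_{j,t})$. It equals the prior average, over tuples and pointer trajectories, of the accumulated halving factors.

Keep only the tuple of $\theta^j$ and the trajectory that points to the current segment at every update. That trajectory has probability at least $(1-\alpha)^{N_j}\alpha^K\ge e^{-2\alpha N_j}\alpha^K$. Taking logarithms and using (2),

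$$\tfrac12\sum_t\tau_{j,t}\bar\lambda_{j,t}\le CD\big(j+\log(e/\alpha)\big)+\sum_t\tau_{j,t}\big(2\alpha+\lambda_{j,t}(\theta_t^j)\big).\tag{9}$$

**Step 4: the cost of updates.** Fix $t$ and an awake level $j$. Let $H_j$ be the event that $j$ is forced or $|x_t^\top(\hat\theta_t-\theta_t^*)|>a_j/24$. If $|\varepsilon_t|\le a_j/48$, an update implies $H_j$. Splitting the residual of $\theta_t^j$ into three terms gives

$$\begin{aligned}\tau_{j,t}\big(2\alpha+\lambda_{j,t}(\theta_t^j)\big)\le{}&2\cdot\mathbf 1\{|\varepsilon_t|>a_j/48\}+\mathbf 1\{|x_t^\top(\theta_t^*-\theta_t')|>a_j/48\}\\&+\mathbf 1_{H_j}\big(2\alpha+\mathbf 1\{|x_t^\top(\theta_t'-\theta_t^j)|>a_j/48\}\big).\end{aligned}$$

Multiply by $a_j^2$, sum over the awake levels, and apply $\mathbb E_t$. For every real $z$ we have $\sum_ja_j^2\mathbf 1\{|z|>a_j/48\}\le Cz^2$, and awake levels have $a_j/48\ge s_t$. The first two terms therefore contribute at most $C\chi_t+C\|\theta_t^*-\theta_t'\|^2$.

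The last indicator has conditional probability at most $C\alpha^2$ by Chebyshev's inequality. By Cauchy–Schwarz, the third term contributes at most $C\alpha\sum_ja_j^2\Pr_t(H_j)^{1/2}$. For an unforced level, the Gaussian sixth moment gives $\Pr_t(H_j)^{1/2}\le\min\{1,C(e_t/a_j)^3\}$. Summing the two geometric tails and using (8), the third term contributes at most

$$C\alpha\Big(\sum_{j\text{ forced}}a_j^2+e_t^2\Big)\le C\alpha(\chi_t+G_t).$$

**Step 5: absorption.** Multiply (9) by $a_j^2$, sum over $j$, and take expectations. Since $\sum_j(j+1)a_j^2\le CA^2$,

$$\tfrac12\mathbb E\sum_tG_t\le CDA^2\log(e/\alpha)+C\mathcal E+C\,\mathbb E\sum_t\chi_t+C\alpha\,\mathbb E\sum_tG_t.$$

Each $G_t$ is at most $4A^2/3$, so the left side is finite. Fix $\alpha$ so that the last coefficient is at most $\frac14$, rearrange, and apply (8). ∎

**Lemma 15 (Correction by gradient steps).** *The gradient stage satisfies the bound of Lemma 14 with $D=d(K+1)$.*

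*Proof.* Let $g_t=\mathbf 1\{\|x_t\|^2\le144d\}$. The function $f_t$ is convex with $\|\nabla f_t\|^2=2\|x_t\|^2f_t$. By the choice of $\eta$,

$$\|\bar\theta_{t+1}-\theta_t'\|^2\le\|\bar\theta_t-\theta_t'\|^2-\eta g_tf_t(\bar\theta_t)+2\eta f_t(\theta_t').$$

Each change of the comparator raises the squared distance by at most $4A^2$. Hence

$$\sum_tg_tf_t(\bar\theta_t)\le4A^2(K+1)/\eta+2\sum_tf_t(\theta_t').$$

On the right, $\mathbb E_tf_t(\theta_t')\le\chi_t+36\|\theta_t^*-\theta_t'\|^2$.

On the left, put $z_t=\|\bar\theta_t-\theta_t^*\|$. By Markov's inequality and (G1), with conditional probability at least $\frac12$ both $g_t=1$ and $|y_t-x_t^\top\bar\theta_t|\ge z_t/4$. Thus $\mathbb E_t[g_tf_t(\bar\theta_t)]\ge(z_t-4s_t)_+^2/64$, and $\mathbb E\sum_t(z_t-4s_t)_+^2$ obeys the claimed bound.

Finally, compare the projections of $m_t$ and $\theta_t^*$ onto the ball around $\bar\theta_t$. Nonexpansiveness gives

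$$e_t\le\min\{\|m_t-\theta_t^*\|,8s_t\}+(z_t-4s_t)_+.$$

Squaring and summing completes the proof. ∎

**Completing the proof.**

*Step 1: the normalized problem.* If $D>\min\{T,M\}$, then $\Phi(D)\ge TA^2\log2$. Predictions lie in $\mathbb B$, so the regret is at most $CTA^2\le C\Phi(D)$. Otherwise the lemmas bound it by $C(DA^2+\sigma^2D\log(eM/D)+\mathcal E)\le C(\Phi(D)+\mathcal E)$.

*Step 2: valid runs.* Now let $\Sigma\succ0$ be arbitrary. Call a run *valid* if $\Sigma/6\preceq S\preceq6\Sigma$; this is determined when the run starts. Its covariates then have covariance between $I$ and $36I$. Its target $S^{1/2}\theta_t^*/\sqrt6$ and the transformed comparator lie in $\mathbb B$, and the transformation preserves excess loss.

Condition on the past at the start of a valid run. Extend the run to $T$ uninterrupted rounds, padding both paths with $\theta_T'$. By Step 1, its conditional expected regret is at most the right side of (3).

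*Step 3: the number of runs.* Epoch $i$ consists of rounds $n_i+1,\dots,2n_i$. Call it *good* if $\Sigma/2\preceq\hat\Sigma_i\preceq3\Sigma/2$. By (G2), it is bad with probability at most $2e^{-n_i/200}$.

Every round of a good epoch belongs to a valid run. Two good estimates are within a factor 3 of each other, so consecutive runs cannot both start in good epochs. The number of runs is thus at most one plus twice the number of bad epochs, which has expectation at most $C$. By Step 2, the good epochs together satisfy (3).

*Step 4: the remaining rounds.* Let $\lambda_i=\lambda_{\min}(\Sigma^{-1/2}\hat\Sigma_i\Sigma^{-1/2})$. Predictions in epoch $i$ have $\|\hat\theta_t\|_S^2\le6A^2$, hence $\|\hat\theta_t\|_\Sigma^2\le18A^2/\lambda_i$. By (G4), $\mathbb E\lambda_i^{-2}\le Cd$. Cauchy–Schwarz bounds the cost of the bad epochs by

$$CA^2\sum_in_i\sqrt d\,e^{-n_i/400}\le CA^2.$$

The initial zero predictions cost at most $A^2\min\{T,100d\}$. Both costs are at most $C\Phi(D)$, which proves (3).

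*Step 5: running time.* Under the Gaussian prior, $\pi_t$ has one Gaussian component for each possible start of the current segment. The prior probability of a change set depends only on its size. Its integrated weight is a product of explicit Gaussian integrals over segments. Dynamic programming over the number of changes and the last change time therefore computes the component weights in polynomial time. Formula (5) gives $m_t$ and $s_t$, and the remaining operations are explicit. ∎

## B PROOF OF THEOREM 9: MINIMAX LOWER BOUND

**Roadmap.** We embed independent stationary problems and use one prior for each term of $\Phi$.

**Step 1: embedding.** A linear change of variables reduces to $\Sigma=I$. Let $r'=\min\{r,K+1\}$. Set $(N,p)=(K+1,r')$ if $K+1\ge d$, and $(N,p)=(r',d)$ otherwise. In both cases $Np=D$.

Split the horizon into $N$ segments, each of length at least $J=\lfloor T/N\rfloor\ge T/(2N)$. Give them independent values of norm at most $A$, supported on the first $p$ coordinates. Every such path lies in $\mathcal C(K,r)$. Data from other segments and the other covariate coordinates carry no information about the current value.

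**Step 2: the signal term.** Draw each value uniformly from the sphere of radius $A$ in $\mathbb R^p$. Suppose $n<p$ samples of a segment have been seen. Reversing the component of its value orthogonal to their covariates preserves both the prior and the data.

The expected squared error is therefore at least the expected squared norm of that component, which is $A^2(1-n/p)$. Summing over $0\le n<\min\{J,p\}$ and over segments,

$$2\sup\mathrm{Reg}_T\ge\tfrac12NA^2\min\{J,p\}\ge\tfrac14A^2\min\{T,D\}.$$

**Step 3: the noise term.** Following Anonymous (2027), draw the coordinates independently with density proportional to $(1-pz^2/A^2)_+^2$. This density has Fisher information $10p/A^2$.

The van Trees inequality (Gill & Levit, 1995) bounds Bayes squared error below by the reciprocal of the sum of the prior and sample Fisher informations. After $n$ samples, each coordinate thus has risk at least $(n/\sigma^2+10p/A^2)^{-1}$, even if the others are revealed. Summing,

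$$2\sup\mathrm{Reg}_T\ge D\sigma^2\log\Big(1+\frac{JA^2}{10p\sigma^2}\Big)\ge\frac{D\sigma^2}{20}\log(1+M/D).$$

The two terms of $\Phi(D)$ are at most $8\sup\mathrm{Reg}_T$ and $40\sup\mathrm{Reg}_T$ respectively. ∎

## C PROOF OF THEOREM 11: SPECTRAL LEARNER

**Roadmap.** Within a phase, little signal lies outside $V$. Each completed phase shrinks a determinant, so there are few phases. We may assume $r\le T$, since otherwise the bound is trivial.

**Step 1: concentration.** Let $U\in\mathbb R^{d\times r}$ have orthonormal columns whose span contains the path. Condition on the past at the start of a phase, and consider all its potential blocks up to round $T$. Write $Z_I=Pf_I+P\xi_I$, where $f_I$ and $\xi_I$ are the components of $\sum_{t\in I}y_tx_t/\|y_I\|$ in $\operatorname{col}(U)$ and in its orthogonal complement.

Given all $(U^\top x_t,y_t)$, the vectors $\xi_I$ of disjoint blocks are independent $\mathcal N(0,I-UU^\top)$. We claim that, outside probability $T^{-2}$, all of the following hold.

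1. Every block satisfies $\big|\|Z_I\|^2-\operatorname{tr}P-\|Pf_I\|^2\big|\le\frac12\|Pf_I\|^2+h/4$.
2. For any $n\ge1$ blocks of equal length, the matrix with columns $\xi_I$ has norm at most $\omega(n)$.
3. If the path equals $\theta$ throughout $I$, then $|I|\,\|P\theta\|^2\le C\bar\sigma^2(\|Pf_I\|^2+r+\ell)$.
4. $\sum_t\|U^\top x_t\|^2\le L_0:=CrT\ell$, the sum running over the remaining rounds.

For item 1, the mean of $\|P\xi_I\|^2$ lies in $[\operatorname{tr}P-r,\operatorname{tr}P]$, and (G3) bounds its deviation by $C(\sqrt{d\ell}+\ell)$. A Gaussian tail bound controls the cross term by $C\sqrt\ell\,\|Pf_I\|\le\frac12\|Pf_I\|^2+C\ell$. Take a union bound over at most $2T$ blocks.

Item 2 follows from (G2) with $z^2=Cn\ell$ and a union bound over at most $(2T)^n$ choices for each $n$. Item 4 follows from (G3).

For item 3, put $v=\|\theta\|^2+\sigma^2\le\bar\sigma^2$. Given the responses, $f_I=\theta\|y_I\|/v+\zeta$, where $\zeta$ is centered Gaussian in $\operatorname{col}(U)$ with covariance $\preceq I$. By (G3) and a union bound, $\|\zeta\|^2\le C(r+\ell)$ and $\|y_I\|^2\ge v(|I|/2-C\ell)$. Therefore

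$$\frac{\|P\theta\|^2}v\Big(\frac{|I|}2-C\ell\Big)\le2\|Pf_I\|^2+C(r+\ell).$$

Since $\|P\theta\|^2\le v$, item 3 follows.

There are at most $T$ phases and predictions lie in $\mathbb B$. Failures of these events thus add at most $2A^2$ to the regret. In Steps 2 and 3 we assume that they hold in every phase.

**Step 2: signal outside $V$.** By item 1, flagged blocks have $\|Pf_I\|^2\ge h/2$, and unflagged blocks have $\|Pf_I\|^2\le3h$.

Consider a phase without its last round. For one block length, let $B$ have as columns the vectors $Pf_I$ of the $n$ flagged blocks. It has rank at most $r$. The phase has not ended, so item 2 gives $\|B\|\le5\omega(n)$. Hence

$$nh/2\le\|B\|_F^2\le25C_0r(d+n\ell).$$

Since $h\ge100C_0r\ell$, it follows that $\|B\|_F^2\le50C_0rd$.

If the phase contains $k$ changes, its rounds other than the last split into at most $C(k+1)\ell$ blocks on which the path is constant. There are at most $C\ell$ block lengths. Applying item 3 and adding the last round,

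$$\sum_{t\text{ in the phase}}\|P\theta_t^*\|^2\le C\bar\sigma^2\ell\big(rd+(k+1)h\big).\tag{10}$$

**Step 3: the number of phases.** Suppose a matrix $\mathbf Z$ ends a phase. Let $u\in V^\perp$ be its top left singular vector, and let $B$ be the corresponding matrix with columns $Pf_I$. Item 2 gives

$$\|B^\top u\|\ge\tfrac34\|\mathbf Z\|\ge1,\qquad \|B\|\le\tfrac54\|\mathbf Z\|.$$

Put $z=B^\top u/\|B^\top u\|$, $a=U^\top\sum_Iz_If_I$ and $g=U^\top u$. Then $Bz=PUa$, so

$$g^\top a=\|B^\top u\|\ge1,\qquad \|PUa\|\le\tfrac53\,g^\top a.$$

By Cauchy–Schwarz and item 4, $\|a\|^2\le\sum_I\|f_I\|^2\le L_0$.

Let $H=I/L_0+U^\top PU$. These bounds give $a^\top Ha\le4(g^\top a)^2$, and hence $g^\top H^{-1}g\ge\frac14$. Adding $u$ to $V$ replaces $H$ by $H-gg^\top$, which multiplies $\det H$ by at most $\frac34$. The determinant starts at $(1+1/L_0)^r$ and never falls below $L_0^{-r}$. There are therefore at most $Cr\ell$ phases.

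**Step 4: summation.** The squared error is the sum of the squared error within $V$ and $\|P\theta_t^*\|^2$. Summing (10) over the phases bounds the second part by $C\bar\sigma^2\ell^3(K\sqrt d+Kr+r^2d)$.

Given the start of a phase, the problem within $V$ has standard Gaussian covariates. Its noise $\varepsilon_t+x_t^\top P\theta_t^*$ is Gaussian, independent of them, and has variance at most $\bar\sigma^2$. Apply the normalized bound of Section A to an uninterrupted run, without conditioning on the events of Step 1. The expected regret within $V$ is at most $C\bar\sigma^2(K+1)\ell\dim V$. Phase $i$ has $\dim V=i-1$, so the first $Cr\ell$ phases contribute at most $C\bar\sigma^2(K+1)r^2\ell^3$.

Besides the learner of Theorem 7, the algorithm uses only block sums and singular value decompositions, so it runs in polynomial time. ∎

## D PROOF OF THEOREM 12: COMPUTATIONAL LOWER BOUND

**Roadmap.** We turn the bit matrix into a Gaussian matrix, and each Gaussian column into $d$ regression rounds. The size of the learner's predictions then reveals whether a biclique was planted.

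Suppose a polynomial-time learner has worst-case regret $R=O(T^{-\epsilon}K\sqrt d)$. We may take $\epsilon<\min\{\beta,\gamma\}$. Set

$$N=\lfloor T/d\rfloor\ge K^2,\qquad k_1=\lfloor T^{-\epsilon/3}\sqrt d\rfloor,\qquad k_2=\lfloor T^{-\epsilon/3}K\rfloor,\qquad \mu=1/\log T.$$

These parameters fall under Assumption 1.

**Step 1: Gaussianization.** Given an input bit, repeatedly draw $z\sim\mathcal N(0,1)$ and a coin with success probability $\min\{1,\frac12e^{\mu z-\mu^2/2}\}$. Output $z$ the first time the coin equals the input bit.

Let $\varphi_\mu$ be the density of $\mathcal N(\mu,1)$. The function $\min\{2\varphi_0,\varphi_\mu\}$ has mass $1-\delta$, where a Gaussian tail bound gives $\delta\le e^{-c\log^2T}$ for large $T$.

On input one, the output density is proportional to this function, so it is within $\delta$ of $\mathcal N(\mu,1)$ in total variation. On a Bernoulli$((1-\delta)/2)$ input, the output is exactly $\mathcal N(0,1)$. On a fair input it is therefore within $\delta$ of that law. Stopping after $T$ trials adds an exponentially small error.

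Apply this map to all $dN\le T$ entries, and condition on the planted sets if there are any. Up to total variation $o(1)$, the output columns are independent vectors $g_i\sim\mathcal N(\nu_i,I_d)$. For a planted column, $\nu_i$ is $\mu$ times the indicator of the planted rows. For every other column, $\nu_i=0$.

**Step 2: a regression stream.** For each column, draw an independent $d\times d$ standard Gaussian matrix $X_i$ and $\xi_i\sim\mathcal N(0,I_d)$. By (G2), all $\|X_i\|\le3\sqrt d$ with probability $1-o(1)$. On this event, set

$$y^{(i)}=\frac{X_ig_i}{3\sqrt d}+\Big(I-\frac{X_iX_i^\top}{9d}\Big)^{1/2}\xi_i.$$

Given $X_i$, this vector is Gaussian with mean $X_i\nu_i/(3\sqrt d)$ and identity covariance.

Concatenate the rows and responses, and pad to $T$ rounds with samples whose regression vector is zero. Up to total variation $o(1)$, the result is a stream from the model with $\theta_t^*=\nu_i/(3\sqrt d)$ in block $i$.

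Under the null hypothesis, the path is zero. Under the alternative and for large $T$, it has rank one, norm at most one, and at most $2k_2\le K$ changes. Its total energy is

$$W=\sum_t\|\theta_t^*\|^2=\frac{\mu^2k_1k_2}9\asymp\frac{T^{-2\epsilon/3}K\sqrt d}{\log^2T}.$$

**Step 3: the test.** Run the learner, and report a planted biclique if $\sum_t\|\hat\theta_t\|^2\ge W/4$. Under either hypothesis, the triangle inequality shows that an error requires $\sum_t\|\hat\theta_t-\theta_t^*\|^2\ge W/4$. By Markov's inequality, each error probability is at most $8R/W+o(1)$, which tends to zero. This contradicts Assumption 1. ∎
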